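\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dm}{\delta_{\max}}
\newcommand{\um}{u_{\max}}
\newcommand{\sm}{\setminus}

\title{Thresholds for Price Manipulability in\\ Random First-Price Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winner of a first-price auction who learns the other bids can usually lower her bid and still win. Brustle, D\"utting and Sivan measured this by the largest percentage of her payment that any winner can save when the others bid truthfully. They showed that for identical units and bounded i.i.d.\ values the percentage vanishes as the number of bidders per unit grows. They asked what happens under combinatorial constraints, starting with $G(n,p)$.

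We answer this question for matchings in random graphs and hypergraphs with bounded i.i.d.\ values. There are $m$ items, each bundle of a fixed size $r$ dividing $m$ independently attracts a single-minded bidder, and $d\ge1$ is the expected number of bidders per item. For $r=2$, the expected percentage vanishes for every bounded distribution if and only if $d/\log m\to\infty$. For every $r\ge3$, it does so if and only if $d\ge m^{\Omega(1)}$.

The largest \emph{absolute} saving behaves differently. For every $r\ge2$, its expectation vanishes for all bounded distributions if and only if $d/\log m\to\infty$. So with bundles of three or more items, the number of bidders per item needed to remove price manipulability is exponentially larger than the number needed to remove regret.
\end{abstract}

\section{Introduction}

Charging winners their bids is the simplest way to price a combinatorial auction. It avoids a well-known defect of the Vickrey auction, in which complementarities can drive payments to zero despite strong competition \cite{AM06}. The same complementarities create a problem for the first-price rule, however. A winner's Vickrey payment is exactly the bid to which she could drop without losing. Bidders in repeated first-price auctions do adjust their bids in response to their rivals \cite{EO07}.

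One hopes that competition removes the problem. Brustle, D\"utting and Sivan \cite{BDS22} confirmed this for $k$ identical units. For every bounded value distribution, no winner can save a noticeable percentage of her payment once the number of bidders per unit is large. They left open the study of feasibility constraints ``such as matroids and beyond'' under random participation, and proposed $G(n,p)$ as the first case.

This paper determines how much competition is needed when bidders want bundles. The answer changes sharply between bundles of two items and bundles of three.

\subsection{Our Approach}

Fix $r\ge2$ and let $m$ be a multiple of $r$. There are $m$ items and one potential agent for each set of $r$ items. Each agent participates independently with probability $p=p(m)$, and draws a value for her bundle from a distribution $F$. The auction accepts disjoint bundles of maximum total bid, and winners pay their bids. For $r=2$ the participants are the edges of $G(m,p)$ and the feasible sets are its matchings. The \emph{thickness} of the market is the expected number of participants per item,
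\[
d=p\binom{m-1}{r-1}.
\]
We assume $d\ge1$ throughout.

Suppose that everyone bids truthfully. For a winner $e$ of value $v_e$, let $\pi_e$ be the infimum of the bids with which she would still win. We study
\[
\dm=\max_{e\text{ wins}}\frac{v_e-\pi_e}{v_e}
\qquad\text{and}\qquad
\um=\max_{e\text{ wins}}\,(v_e-\pi_e),
\]
both taken to be $0$ if nobody wins. The first is the relative price change of \cite{LSZ19,BDS22}. The second is the largest ex post regret of truthful bidding.

\begin{example}[Three bidders]
Let the bundles $\{1,2,3\}$, $\{3,4,5\}$ and $\{4,5,6\}$ have values $1$, $0.8$ and $0.1$. The first and third agents win. The first could lower her bid to $0.7$. The third could bid arbitrarily little, although a rival of eight times her value wants two of her items. Hence $\um=0.3$ and $\dm=1$.
\end{example}

We ask three questions. 1) How large must $d$ be for $\EE[\dm]\to0$? 2) Does the answer depend on the bundle size, or on the shape of a bounded distribution? 3) Is it the same for $\EE[\um]$?

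\subsection{Discussion}

\noindent 1) \emph{Which deviations are measured?} We use the basic benchmark of \cite{BDS22}: one fully informed agent deviates while the others bid their values. We make no claim about Bayes--Nash equilibrium bids. Since $\pi_e$ is the Vickrey payment, the results also describe the Vickrey auction under its dominant strategies.

\medskip
\noindent 2) \emph{Why two measures?} With identical units, bounded values and many bidders per unit, all winners have nearly the top value, so the two measures agree. With bundles, an agent of very low value may win because she fits with the other winners. Comparing $\dm$ with $\um$ isolates this effect.

\medskip
\noindent 3) \emph{What replaces order statistics?} Here $\pi_e$ is a difference between the optima of two packing problems. Each optimum is of order $m$, and we must control the difference to within $o(1)$ for all winners at once. For $r\ge3$, market-clearing item prices need not exist, and there are no alternating paths to follow. We instead study how the optimum responds to removing a few \emph{random} items.

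\subsection{Our Results}

Table~\ref{tab} lists the thresholds. We write $x\gg y$ for $x/y\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Quantity & Class of distributions & $r=2$ & $r\ge3$\\
\midrule
$\EE[\um]$ & bounded & $d\gg\log m$ & $d\gg\log m$\\
$\EE[\dm]$ & bounded, and bounded away from $0$ & $d\gg\log m$ & $d\gg\log m$\\
$\EE[\dm]$ & bounded & $d\gg\log m$ & $d\ge m^{\Omega(1)}$\\
\bottomrule
\end{tabular}
\caption{Each entry is necessary and sufficient for the quantity to tend to zero for every fixed distribution in the class. The last entry means $\liminf\log d/\log m>0$.}
\label{tab}
\end{table}

The first two rows are Corollary~\ref{cor:abs}. The last row consists of Theorem~\ref{thm:pairs} and our main result, Theorem~\ref{thm:main}. The positive results need no density and no regularity. The gap in the last row is as large as it can be. If $r\ge3$, $d\gg\log m$ and $d=m^{o(1)}$, then some fixed log-concave density on $[0,1]$ has $\limsup\EE[\dm]=1$.

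Familiar distributions already separate the two cases. Let $F(v)=1-(1-v)^a$ with $a>1$. For pairs, $d\gg\log m$ suffices whatever $a$ is. For $r\ge3$, Theorem~\ref{thm:beta} shows that $\EE[\dm]\to1$ when $1\ll d\ll(\log m)^a$, and that $\EE[\dm]\to0$ when $d$ exceeds a suitable constant times $(\log m)^a$.

This manipulability does not come from a shortage of good bidders. When $d\gg\log m$, with high probability all items can be sold to agents of nearly top value \cite{JKV08}. In the range just described, the optimal allocation nevertheless includes an agent who could win with a vanishing fraction of her bid.

\subsection{Related Work}

\paragraph{Relative price change.} Lavi, Sattath and Zohar \cite{LSZ19} introduced the metric for a Bitcoin fee mechanism, and Yao \cite{Yao20} proved their conjecture on it. The closest work is \cite{BDS22}, whose metric and participation model we adopt. Azevedo and Budish \cite{AB19} give a utility-based notion of incentive compatibility in large markets.

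\paragraph{Prices in random markets.} Chebolu et al.\ \cite{CFMS09} and Janson and Sorkin \cite{JS13} study the \emph{total} Vickrey payment under random costs. Like \cite{JS13}, we use the fact that a winner's value, given all other values, has its prior distribution truncated at her critical price. For complete bipartite markets with a continuous positive density, Hassidim and Romm \cite{HR14} show that core payoffs on one side differ by $O(\log^2 m/m)$. Their proof adds up losses along alternating paths of logarithmic length; see also \cite{FS07}. Our bounds lose only a constant factor, which is what allows arbitrary bounded distributions, and they apply to sparse hypergraphs.

\paragraph{Random hypergraph matchings.} Johansson, Kahn and Vu \cite{JKV08} found the order of the threshold for perfect matchings. Comparing instances with a few vertices removed is inspired by their proof. Frankston et al.\ \cite{FKNP21} found the order of the minimum total cost, and the counting step in Lemma~\ref{lem:top} is a simple case of the spread argument of \cite{ALWZ21,FKNP21}. Using the nonrigorous cavity method, Martin, M\'ezard and Rivoire \cite{MMR05} predicted that optimal matchings are ``frozen'' for $r\ge3$. That picture motivates Section~\ref{sec:lower}, but none of our proofs relies on it. Slightly rescaling many weights, as in Lemma~\ref{lem:weak}, is a known device for bounding fluctuations from below \cite{Cha19}.

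\subsection{Open Questions}

Table~\ref{tab} concerns classes of distributions. For $r\ge3$ we do not know the threshold of each individual bounded distribution, or the constant in Theorem~\ref{thm:beta}.

It would also be interesting to know whether the gap between pairs and triples survives under Bayes--Nash bidding, or when a polynomial-time rule replaces exact winner determination.

\section{Preliminaries}

\paragraph{Setting.} Let $V$ be the set of items, $k=m/r$ and $N=\binom{m-1}{r-1}$. A \emph{bundle} is an $r$-subset of $V$, and we identify it with its agent. There are $kN$ bundles, and $d=pN$. A \emph{matching} is a set of disjoint bundles. Values lie in $[0,1]$, and absent agents have value $0$. A fixed bounded distribution is rescaled so that the top of its support is $1$; the point mass at $0$ is trivial.

The set $M$ of winners is a maximum-value matching of agents with positive values, with ties broken arbitrarily. Limits are taken as $m\to\infty$ with $r$ fixed, and ``w.h.p.'' means with probability $1-o(1)$. Logarithms are natural unless marked otherwise.

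\paragraph{Costs and critical prices.} The \emph{cost} of a bundle is $c_e=1-v_e$. We write $v(A)$ and $c(A)$ for sums over a set $A$ of bundles. Sets $U\subseteq V$ below always have size divisible by $r$. A \emph{partition} of $U$ is a matching that covers exactly $U$, and it may use absent agents. Let $C(U)$ be the minimum cost of a partition of $U$, so that the maximum value obtainable from $U$ is $|U|/r-C(U)$. Define $C_{-e}(U)$ in the same way after resetting $c_e$ to $1$. Comparing the best allocations with and without a winner $e$ gives
\begin{equation}\label{eq:prices}
1-\pi_e=C_{-e}(V)-C(V\sm e),\qquad v_e-\pi_e=C_{-e}(V)-C(V).
\end{equation}
For an item $y$ and a set $R$ we abbreviate $\{y\}\cup R$ to $yR$.

\paragraph{High and top bundles.} Generate the costs as $c_e=\psi(\xi_e)$, where the \emph{labels} $\xi_e$ are i.i.d.\ uniform on $[0,1]$ and $\psi$ is the nondecreasing quantile function of the cost. Let $P(U)$ be the minimum-cost partition of $U$ with the smallest sum of labels. It is almost surely unique. Given $\eps\in(0,1)$, put
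\[
\lambda=d\cdot\Pr_{v\sim F}[v\ge1-\eps],\qquad D=(12r)^{r-1}4^{4r}.
\]
A bundle is \emph{high} if $c_e\le\eps$, or equivalently $\xi_e\le\lambda/N$. It is \emph{top} if $\xi_e\le D/N$.

\paragraph{Two standard inequalities.} Harris's inequality \cite{Har60} says that a bounded increasing function and a bounded decreasing function of independent real variables have nonpositive covariance. Pr\'ekopa's theorem \cite{Pre73} says that integrating out variables of a log-concave function leaves a log-concave function.

\subsection{General approach and two basic lemmas}

To bound the differences in \eqref{eq:prices}, we find many small sets of items whose removal does not raise the optimal cost by much. We then cover one of these sets by high bundles. The next two lemmas support these steps. They hold for all $F$ and $p$ once $m$ is large in terms of $r$, and are proved in Appendix~\ref{app}.

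\begin{lemma}\label{lem:top}
For each fixed $U$, with probability at least $1-2^{-m}$, the top bundles of $P(U)$ cover all but at most $m/4$ items of $U$.
\end{lemma}

\begin{lemma}\label{lem:cover}
For $\beta\in(0,1)$, there is an event $\mathcal E(\beta)$ of probability at least $1-O(m^{2r})\exp(-2^{-r-1}\beta\lambda)$ on which the following hold for every real $x$ and every bundle $e$.
\begin{enumerate}
\item[(a)] If $C(V\sm S)\le x$ for at least a $\beta$ fraction of the bundles $S$, then $C(V)\le x+\eps$.
\item[(b)] If $C_{-e}(V\sm S)\le x$ for at least a $\beta$ fraction of the $r(r-1)$-subsets $S$ of $V\sm e$, then $C_{-e}(V)\le x+r\eps$.
\item[(c)] If $C(V\sm(e\cup S))\le x$ for at least a $\beta$ fraction of the $r(r-1)$-subsets $S$ of $V\sm e$, then $C_{-e}(V)\le x+r\eps$.
\end{enumerate}
\end{lemma}

\section{Warmup: Thin markets}

At logarithmic thickness or below, a valuable agent may have no valuable rival.

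\begin{proposition}\label{prop:thin}
Let $r\ge2$. If $d/\log m\not\to\infty$, then some distribution on $\{1/(2r),1\}$ has $\limsup\EE[\dm]\ge\limsup\EE[\um]\ge1/2$.
\end{proposition}

\begin{proof}
Pass to a subsequence with $d\le K\log m$, where $K\ge1$. Let $F$ put mass $1/(2rK)$ on $1$. A bundle then has value $1$ with probability $q=p/(2rK)$, and $qN\le(\log m)/(2r)$.

Call a bundle \emph{isolated} if it has value $1$ and meets no other bundle of value $1$. The expected number of isolated bundles is at least $kNq(1-q)^{rN}\ge m^{1/2-o(1)}$. Intersecting bundles cannot both be isolated. Only $O(m^{r-2})$ bundles meet both of two disjoint bundles, so the probability that these two are isolated is $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, w.h.p.\ some bundle $e$ is isolated.

A matching avoiding $e$ has at most $r$ bundles that meet $e$, and their total value is at most $1/2$. Hence $e$ wins and $\pi_e\le1/2$.
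\end{proof}

\section{Flexibility and its relation to absolute savings}

We now show that Proposition~\ref{prop:thin} describes the only obstacle to small absolute savings.

\begin{definition}[Flexibility]
A set $U$ is \emph{$(\beta,x)$-flexible} if at least a $\beta$ fraction of the bundles $S\subseteq U$ satisfy $C(U\sm S)\le C(U)+x$.
\end{definition}

\begin{lemma}\label{lem:flex}
Let $\alpha\in(0,1)$. A fixed set $U$ with $|U|\ge m/2$ is $(\alpha/8,0)$-flexible with probability at least $1-8\alpha D-2^{-m}$.
\end{lemma}

\begin{proof}
For $y\in U$, list the $(r-1)$-subsets $R$ of $U\sm\{y\}$ in increasing order of $C(U\sm yR)$, breaking ties in a fixed order. Call $y$ \emph{lucky} if $yR$ is top for one of the first $\lfloor\alpha N\rfloor$ sets. The list is independent of the bundles containing $y$, so $y$ is lucky with probability at most $\alpha D$.

By Markov's inequality and Lemma~\ref{lem:top}, with the stated probability at least $m/8$ items $y$ are not lucky and lie in a top bundle $yR^*$ of $P(U)$. For such an item, $R^*$ has position greater than $\alpha N$ in the list, and $C(U\sm yR^*)\le C(U)$. Thus at least $\alpha N$ bundles $S\ni y$ have $C(U\sm S)\le C(U)$. Each bundle is counted at most $r$ times, so there are at least $\alpha kN/8$ such bundles.
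\end{proof}

\begin{lemma}\label{lem:iterate}
For every integer $s\ge0$ and $\eta\in(0,1)$ there is $\beta=\beta(r,s,\eta)>0$ such that, for large $m$, with probability at least $1-\eta$, at least a $\beta$ fraction of the $rs$-subsets $S$ of $V$ satisfy $C(V\sm S)\le C(V)$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Let $\beta'=\beta(r,s-1,\eta/2)$ and $\alpha=\eta\beta'/(64D)$. Consider the fraction of $r(s-1)$-sets $S'$ for which $V\sm S'$ is not $(\alpha/8,0)$-flexible. By Lemma~\ref{lem:flex} its expectation is at most $\eta\beta'/4$, so it exceeds $\beta'/2$ with probability at most $\eta/2$.

Hence, with probability at least $1-\eta$, at least a $\beta'/2$ fraction of the sets $S'$ satisfy $C(V\sm S')\le C(V)$ and have a flexible complement. A uniform $S'$ together with a uniform bundle disjoint from it is a uniform $rs$-set. So $\beta=\alpha\beta'/16$ works.
\end{proof}

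The error probability in Lemma~\ref{lem:iterate} is far too large for a union bound over the winners. The next proof avoids this by using one event for all of them.

\begin{theorem}\label{thm:abs}
For every $r\ge2$ and $\eta\in(0,1)$ there are $K$ and $m_0$ such that, for all $m\ge m_0$, all $p$, all $F$ on $[0,1]$ and all $\eps$ with $\lambda\ge K\log m$,
\[
\Pr[\um\le r\eps]\ge1-\eta.
\]
\end{theorem}

\begin{proof}
Let $\beta=\beta(r,r-1,\eta/2)$. For large $K$, the event of Lemma~\ref{lem:iterate} and $\mathcal E(\beta/3)$ hold together with probability at least $1-\eta$. Assume that they do, and take any winner $e$. Only an $O(1/m)$ fraction of the $r(r-1)$-sets meet $e$. So at least a $2\beta/3$ fraction of the $r(r-1)$-subsets $S$ of $V\sm e$ satisfy $C(V\sm S)\le C(V)$.

For each such $S$ there are two possibilities. If $e\notin P(V\sm S)$, then $C_{-e}(V\sm S)\le C(V)$. If $e\in P(V\sm S)$, then $C(V\sm(e\cup S))\le C(V)$. One of them occurs for at least a $\beta/3$ fraction of the sets. Part (b) or part (c) of Lemma~\ref{lem:cover} then gives $C_{-e}(V)\le C(V)+r\eps$. Now apply \eqref{eq:prices}.
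\end{proof}

\begin{corollary}\label{cor:abs}
For every $r\ge2$ the following are equivalent: (i) $d/\log m\to\infty$; (ii) $\EE[\um]\to0$ for every bounded $F$; (iii) $\EE[\dm]\to0$ for every $F$ whose support is bounded and bounded away from $0$.
\end{corollary}

\begin{proof}
For fixed $F$ and $\eps$, $\lambda$ is a positive constant times $d$. So Theorem~\ref{thm:abs} shows that (i) implies (ii). If the support lies in $[b,1]$, then $\dm\le\um/b$, so (ii) implies (iii). Proposition~\ref{prop:thin} shows that (iii) implies (i).
\end{proof}

\section{When all critical prices are high}

To control $\dm$ for every bounded distribution, we must also exclude winners of low value. We do so by showing that every winner's critical price is close to $1$.

\subsection{Bundles of two items}

\begin{theorem}\label{thm:pairs}
Let $r=2$. For every $\eta\in(0,1)$ there is $K$ such that, if $m$ is large and $\lambda\ge K\log m$, then with probability at least $1-\eta$ every winner has $\pi_e\ge1-3\eps$. Consequently, $\EE[\dm]\to0$ for every bounded $F$ if and only if $d/\log m\to\infty$.
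\end{theorem}

\begin{proof}
Let $\beta=\beta(2,2,\eta/2)$. For large $K$, the event of Lemma~\ref{lem:iterate} and $\mathcal E(\beta/24)$ hold together with probability at least $1-\eta$. Assume that they do. Call a pair $Q$ \emph{deep} if $C(V\sm Q)<C(V)-\eps$. By Lemma~\ref{lem:cover}(a), less than a $\beta/24$ fraction of the pairs are deep.

Fix a winner $e$ and an optimal partition $P\ni e$ of $V$. A $4$-set contains six pairs. So at least a $\beta/2$ fraction of the $4$-sets $S$ avoid $e$, contain no deep pair, and satisfy $C(V\sm S)\le C(V)$.

For such an $S$, the graph $P\triangle P(V\sm S)$ consists of alternating cycles and two disjoint alternating paths whose endpoints form $S$. Switching $P$ along a cycle does not lower its cost. Switching along a path with endpoint pair $Q$ gives a partition of $V\sm Q$, so it changes the cost by at least $-\eps$. All the changes sum to $C(V\sm S)-C(V)\le0$. Hence each path changes the cost by at most $\eps$.

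One of the two paths avoids $e$. Switching along it keeps $e$, so its endpoint pair satisfies
\[
C(V\sm(e\cup Q))\le C(V)+\eps-c_e=C(V\sm e)+\eps.
\]
At least a $\beta/12$ fraction of the pairs in $V\sm e$ therefore satisfy this inequality. Lemma~\ref{lem:cover}(c) and \eqref{eq:prices} give $1-\pi_e\le3\eps$.

In particular $\dm\le3\eps$. Letting $\eps,\eta\to0$ proves sufficiency in the last claim, and Proposition~\ref{prop:thin} proves necessity.
\end{proof}

\subsection{Polynomially thick markets}

For larger bundles, the difference of two partitions does not split into paths. At polynomial thickness we can instead reduce the error probability in Lemma~\ref{lem:flex} enough for a union bound.

\begin{lemma}\label{lem:strongflex}
Fix $\gamma>0$ and suppose $\lambda\ge m^\gamma$. Let $\alpha=m^{-\gamma/r}$ and $j=\lceil r(r^2+1)/\gamma\rceil$. A fixed $U$ with $|U|\ge m/2$ is $(\alpha/8,j\eps)$-flexible with probability $1-O(m^{-r^2-1})$.
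\end{lemma}

\begin{proof}
Call $y\in U$ \emph{rigid} if its bundle in $P(U)$ is top and fewer than $\alpha N$ bundles $yR\subseteq U$ satisfy $C(U\sm yR)\le C(U)+j\eps$. By Lemma~\ref{lem:top} and the count in Lemma~\ref{lem:flex}, it suffices to show that fewer than $m/8$ items are rigid, with the stated probability.

Fix a set $Y=\{y_1,\dots,y_j\}$ of $j$ items in $U$. Define $\widetilde C$ like $C$, after resetting to $0$ the cost of every high bundle that meets $Y$. A matching has at most $j$ such bundles, so $\widetilde C\le C\le\widetilde C+j\eps$. Let $\mathcal R_i$ consist of the first $\lceil\alpha N\rceil$ sets $R$ in increasing order of $\widetilde C(U\sm y_iR)$, with ties broken in a fixed order.

If $y_i$ is rigid and $y_iR_i^*\in P(U)$, then $R_i^*\in\mathcal R_i$. Otherwise every $R\in\mathcal R_i$ would satisfy
\[
C(U\sm y_iR)\le\widetilde C(U\sm y_iR_i^*)+j\eps\le C(U)+j\eps,
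\]
contrary to rigidity.

Let $n_i$ count the sets $R\in\mathcal R_i$ for which $y_iR$ is high. The family $\mathcal R_i$ is independent of the bundles containing $y_i$. So $n_i$ is binomial with mean in $[\alpha\lambda,2\alpha\lambda]$, and Chernoff's bound gives $\Pr[n_i>4\alpha\lambda]\le\exp(-\alpha\lambda/3)$.

Now reveal which bundles are high, and all labels except those of the high bundles that meet $Y$. This determines every $\mathcal R_i$ and $n_i$. The bundles with unrevealed labels are top independently with probability $D/\lambda$. If the $y_i$ are all rigid and lie in distinct bundles of $P(U)$, then there are $j$ distinct top bundles $y_iR_i$ with $R_i\in\mathcal R_i$. This has probability at most
\[
(4\alpha D)^j+j\exp(-\alpha\lambda/3)=O(m^{-r^2-1}).
\]
So the expected number of ordered $j$-tuples of rigid items in distinct bundles is $O(m^{j-r^2-1})$. If $m/8$ items are rigid, there are at least $(m/9)^j$ such tuples. Markov's inequality completes the proof.
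\end{proof}

\begin{theorem}\label{thm:poly}
For every $r\ge2$ and $\gamma>0$ there is $K$ such that, if $\lambda\ge m^\gamma$, then w.h.p.\ every winner has $\pi_e\ge1-K\eps$. Consequently, if $\liminf\log d/\log m>0$, then $\EE[\dm]\to0$ for every bounded $F$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:strongflex}, w.h.p.\ every $U$ with $|V\sm U|\le r^2$ is $(\alpha/8,j\eps)$-flexible. Put $\beta=(\alpha/8)^{r-1}$. Since $\beta\lambda\ge8^{1-r}m^{\gamma/r}$, the event $\mathcal E(\beta)$ also holds w.h.p.

Take a winner $e$, start from $V\sm e$, and remove $r-1$ uniformly random bundles in succession. By flexibility, at least a $\beta$ fraction of the $r(r-1)$-subsets $S$ of $V\sm e$ satisfy
\[
C(V\sm(e\cup S))\le C(V\sm e)+(r-1)j\eps.
\]
Lemma~\ref{lem:cover}(c) and \eqref{eq:prices} give the first claim with $K=(r-1)j+r$.

For the second, choose $\gamma$ with $d\ge m^{2\gamma}$ for large $m$. For fixed $F$ and $\eps$ we eventually have $\lambda\ge m^\gamma$. Thus $\limsup\EE[\dm]\le K\eps$, and $K$ does not depend on $\eps$.
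\end{proof}

\section{Manipulation with bundles of three or more items}\label{sec:lower}

We now show that polynomial thickness is necessary for $r\ge3$. A typical winner cannot be replaced through a small change of the allocation. We can therefore lower her value almost to zero and preserve the allocation by raising the other winners' values very slightly. This operation is likely enough to force a winner of tiny value in the original market.

Fix $r\ge3$ and $a\ge1$. Until Section~\ref{sec:fixed}, $F$ may depend on $m$, and $m$ may run along a subsequence. We assume that a participant's cost has a density $\varphi$ on $[0,1]$, and that for some $T=T(m)\in(0,1)$:
\begin{enumerate}
\item[(A1)] $\varphi$ is positive, nondecreasing and log-concave on $(0,1]$;
\item[(A2)] $\varphi(c)\,c^{1-a}\exp(-c/(4T))$ is nonincreasing on $(0,1]$;
\item[(A3)] $D\le d\int_0^T\varphi\le3D$;
\item[(A4)] $T\to0$ and $T\log m\to\infty$.
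\end{enumerate}
The basic example is $\varphi(c)=ac^{a-1}$ with $T=(D/d)^{1/a}$ and $1\ll d\ll(\log m)^a$. Put $\theta=1/(2T)$, so that $\theta\to\infty$ and $\exp(\theta)=m^{o(1)}$. The winner set $M$ is almost surely unique. Let $J$ be the number of unsold items.

\subsection{The costs of winners and losers}

\begin{lemma}\label{lem:tails}
(i) Under (A2) and (A3), $d\int_0^1\exp(-\theta c)\varphi(c)\,dc\le Z$, where $Z=3D(1+4^a\Gamma(a+1))$.

(ii) Call a matching $M_0$ \emph{typical} if $\Pr[|M|=|M_0|]\ge2^{-m/2}$. Then $M$ is typical w.h.p. Under (A1) and (A3), for large $m$, every typical $M_0$, every $e\in M_0$ and every $s\ge0$,
\[
\Pr[c_e>sT\mid M=M_0]\le\exp(1-s).
\]
\end{lemma}

\begin{proof}
(i) Let $h$ be the function in (A2). On $(0,T]$ we have $\varphi(c)\ge h(T)c^{a-1}$, so $d\,h(T)T^a/a\le3D$. On $[T,1]$ the integrand is at most $h(T)c^{a-1}\exp(-c/(4T))$, whose integral is at most $h(T)\Gamma(a)(4T)^a$. The interval $[0,T]$ contributes at most $3D$ to the left side.

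(ii) The probability that $M$ is not typical is at most $(k+1)2^{-m/2}$. For this proof only, give absent agents independent uniform costs on $[1,\bar c]$, where $\bar c=1+(1-p)/(p\varphi(1))$. Each cost then has density $p\,\varphi(\min\{c,1\})$ on $[0,\bar c]$, which is log-concave by (A1). The matching $M$ still maximizes $\sum(1-c_f)$ over all matchings. So $\{M=M_0\}$ is a convex set of cost vectors, up to a null set. By Pr\'ekopa's theorem, $G(x)=\Pr[c_e>x\mid M=M_0]$ is log-concave, and $G(0)=1$.

By (A3), top bundles have cost at most $T<1$. By Lemma~\ref{lem:top}, with probability at least $1-2^{-m}$, at least $3k/4$ winners have cost at most $T$. Conditional on $|M|=|M_0|$, the expected fraction of winners with cost above $T$ is therefore at most $1/4+2^{-m/2}\le\exp(-1)$. By symmetry among the items, this expected fraction equals $G(T)$. Log-concavity gives $G(sT)\le G(T)^s\le\exp(-s)$ for $s\ge1$. For $s<1$ the claim is trivial.
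\end{proof}

Integrating (ii) gives $\EE[\exp(\theta c_e)\mid M=M_0]\le1+\exp(1)<4$. Hence for each $B\ge1$, with probability at least $1-4/B-o(1)$,
\begin{equation}\label{eq:moment}
\sum_{f\in M}\exp(\theta c_f)\le Bk.
\end{equation}

\subsection{Small exchanges are rare}

\begin{definition}[Exchange]
An \emph{exchange} at a winner $e$ consists of a set $A\subseteq M\sm\{e\}$ and a nonempty set $A'$ of participating losers, such that $(M\sm(A\cup\{e\}))\cup A'$ is a matching and the hypergraph $A\cup\{e\}\cup A'$ is connected. The winner $e$ is \emph{$\alpha$-fragile} if some exchange at $e$ has $|A|\le\alpha k$ and $v(A')\ge v(A)$.
\end{definition}

The next lemma is the only step that uses $r\ge3$.

\begin{lemma}\label{lem:fragile}
Assume (A1)--(A4), and fix $B\ge1$ and $\kappa,\eta>0$. There is $\alpha\in(0,1/2)$ such that the following holds for large $m$. Condition on $M$ and on the winners' costs, and suppose that \eqref{eq:moment} holds and $J\le m^{1-\kappa}$. Then each winner is $\alpha$-fragile with conditional probability at most $\eta$.
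\end{lemma}

\begin{proof}
Consider an exchange at $e$ with $|A|=s\le\alpha k$ and $|A'|=t\ge1$, in which $A'$ uses $i$ unsold items. Then
\begin{equation}\label{eq:shape}
rt\le r(s+1)+i,\qquad t\le r(s+1),\qquad y:=(r-1)t-s-i\ge0.
\end{equation}
The first inequality counts items. The second holds because each of the disjoint bundles in $A'$ meets a bundle of $A\cup\{e\}$. For the third, regard the $s+1$ winners and the $i$ unsold items as separate components. Each bundle of $A'$ reduces the number of components by at most $r-1$, and only one remains at the end.

Under the conditioning, the costs outside $M$ are independent variables conditioned on an increasing event, namely that $M$ is optimal. By Harris's inequality and Lemma~\ref{lem:tails}(i), for any fixed set $A'$ of $t$ bundles outside $M$, the product $\prod_{f\in A'}\exp(-\theta c_f)\mathbf 1\{c_f<1\}$ has conditional expectation at most $(Z/N)^t$. Also,
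\[
\mathbf 1\{v(A')\ge v(A)\}\le\exp(\theta(t-s))\prod_{f\in A}\exp(\theta c_f)\prod_{f\in A'}\exp(-\theta c_f).
\]
We sum over $A$ using \eqref{eq:moment}, choose the $i$ unsold items, and then choose $A'$ on the $r(s+1)+i\le r^2t$ available items. The expected number of exchanges with parameters $(s,t,i)$ and $v(A')\ge v(A)$ is thus at most
\[
\exp(\theta(t-s))\,\frac{(Bm)^s}{s!}\,\frac{J^i}{i!}\,\frac{(r^2t)^{rt}}{t!}\Big(\frac ZN\Big)^t.
\]
Use $t^\ell/\ell!\le\exp(t)$ for $\ell=s,i,t$, together with $N\ge(m/r)^{r-1}$. The bound is then at most $K^tX$, where $K$ depends only on $r,a,B$, and
\[
X=\exp(\theta(t-s))\,(t/m)^y\,(J/m)^i.
\]

Put $\zeta=2\alpha$. For large $m$, each of $t/m$, $\exp(-\theta)$ and $\exp(\theta)J/m$ is at most $\zeta$. Since $r\ge3$,
\[
y+i+(s-t)=(r-2)t\ge t.
\]
There are three cases.
\begin{itemize}
\item If $t\le s$, then $X\le\zeta^{y+i+s-t}\le\zeta^t$.
\item If $t>s$ and $i\ge1$, then \eqref{eq:shape} gives $t-s\le1+\lfloor i/r\rfloor\le i$. So $X\le\zeta^{y+i}\le\zeta^t$.
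\item If $t>s$ and $i=0$, then $t=s+1$ and $y\ge t+1$. Since $\exp(\theta)\le m$, we get $X\le t\zeta^t$.
\end{itemize}
For each $t$ there are at most $(rt)^2$ pairs $(s,i)$. The conditional probability that $e$ is $\alpha$-fragile is therefore at most $\sum_{t\ge1}r^2t^3(2K\alpha)^t$, which is at most $\eta$ for small $\alpha$.
\end{proof}

\subsection{Some winner has a tiny value}

\begin{lemma}\label{lem:weak}
Assume (A1)--(A4). For every fixed $\gamma\in(0,1/2)$, w.h.p.\ some winner has $F(v_e)\le m^{\gamma-1}$.
\end{lemma}

\begin{proof}
Call a participant \emph{weak} if $F(v_e)\le m^{\gamma-1}$. An agent is a weak participant with probability $pm^{\gamma-1}$. Let $\mathcal N$ be the event that no winner is weak, and let $\mathcal O_e$ be the event that $e$ is the only weak winner. The events $\mathcal O_e$ are disjoint. Put $\kappa=\gamma/(2r)$.

\medskip
\noindent\emph{Case 1: many items are unsold.} Suppose that $\mathcal N$ holds and all items of $e$ are unsold. Then $e$ is absent. Making her a weak participant adds her to $M$ and changes nothing else. Hence
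\[
\Pr[\mathcal O_e]\ge pm^{\gamma-1}\Pr[\mathcal N,\ \text{all items of $e$ are unsold}].
\]
Summing over $e$ and using $p\ge m^{1-r}$ gives
\[
1\ge m^{\gamma-r}\binom{\lceil m^{1-\kappa}\rceil}{r}\Pr[\mathcal N,\ J>m^{1-\kappa}].
\]
The coefficient is $\Omega(m^{\gamma/2})$, so this probability tends to $0$.

\medskip
\noindent\emph{Case 2: few items are unsold.} Fix $\eta\in(0,1)$. Put $B=4/\eta$, take $\alpha$ from Lemma~\ref{lem:fragile}, and put $b=\eta\alpha/(6D)$. Let $\mathcal H$ be the event that $\mathcal N$ holds, $J\le m^{1-\kappa}$, and:
\begin{enumerate}
\item[(i)] inequality \eqref{eq:moment} holds;
\item[(ii)] at most $k/4$ winners are $\alpha$-fragile;
\item[(iii)] at most $\alpha k/2$ agents have cost at most $bT$.
\end{enumerate}
Since $\varphi$ is nondecreasing, the expected number of agents in (iii) is at most $3Dbk=\eta\alpha k/2$. Markov's inequality for (ii) and (iii) gives
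\[
\Pr[\mathcal N,\ J\le m^{1-\kappa}]\le\Pr[\mathcal H]+6\eta+o(1).
\]
As $\eta$ is arbitrary, it remains to show that $\Pr[\mathcal H]\to0$.

On $\mathcal H$, at least $k/2$ winners are not $\alpha$-fragile. Let $e$ be one of them, and put $\sigma=2/(\alpha bTk)=o(1)$. Modify the profile by multiplying the cost of every other winner by $1-\sigma$, and giving $e$ any positive weak value.

We claim that $M$ remains optimal. For any matching $M'$ of participants, the gain of $M'$ over $M$ is a sum over the connected components of $M\triangle M'$, and each component can be switched on its own. A component without $e$ had nonpositive gain before, and its gain has not increased. A component consisting of $e$ alone has negative gain. Any other component containing $e$ is an exchange $(A,A')$. In terms of the old values, its new gain is at most
\[
v(A')-v(A)-\sigma c(A).
\]
If $|A|\le\alpha k$, this is negative because $e$ is not $\alpha$-fragile. If $|A|>\alpha k$, then (iii) gives $c(A)\ge\alpha kbT/2=1/\sigma$, while the old optimality gives $v(A')-v(A)\le v_e\le1$. This proves the claim. The other winners' values have increased, so $e$ is now the only weak winner.

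We next compare probabilities. Fix $M_0$ and $e\in M_0$. For $z\in(0,1)$, let $\Omega_z$ be the set of profiles of the other agents for which, when $c_e=z$, we have $M=M_0$, the event $\mathcal H$ holds, and $e$ is not $\alpha$-fragile. The rescaling is injective. By (A2) and \eqref{eq:moment}, its likelihood ratio on $\Omega_z$, including the Jacobian, is
\begin{align*}
\prod_{f\in M_0\sm\{e\}}\frac{(1-\sigma)\varphi((1-\sigma)c_f)}{\varphi(c_f)}
&\ge\prod_{f\in M_0\sm\{e\}}(1-\sigma)^a\exp\Big(-\frac{\sigma c_f}{4T}\Big)\\
&\ge\exp(-(2a+B)\sigma k)=:\rho.
\end{align*}
Since $\sigma k=O(1/T)=o(\log m)$, we have $\rho=m^{-o(1)}$. By the claim, $\Pr[M=M_0,\ \mathcal O_e]\ge pm^{\gamma-1}\rho\Pr[\Omega_z]$ for every $z$. Integrating against $\varphi(z)\,dz$ gives
\[
\Pr[M=M_0,\ \mathcal O_e]\ge m^{\gamma-1}\rho\,\Pr[M=M_0,\ \mathcal H,\ e\text{ is not $\alpha$-fragile}].
\]
Summing over $M_0$ and $e\in M_0$ yields $1\ge m^{\gamma-1}\rho\,(k/2)\Pr[\mathcal H]$. Thus $\Pr[\mathcal H]\le m^{-\gamma+o(1)}$.
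\end{proof}

\subsection{From a tiny value to a large relative saving}

A winner of tiny value might still have a critical price close to her value. We rule this out by comparing the numbers of winners at successive scales.

\begin{theorem}\label{thm:lower}
If $r\ge3$ and (A1)--(A4) hold, then $\EE[\dm]\to1$.
\end{theorem}

\begin{proof}
Fix $\gamma\in(0,1/2)$ and put $L=\lfloor(1-\gamma)\log_2m\rfloor$. Let $X_i$ count the winners with $F(v_e)\le2^{-i}$. Then $X_0\le m$, and $X_L\ge1$ w.h.p.\ by Lemma~\ref{lem:weak}.

Choose $I$ uniformly from $\{0,\dots,L-1\}$. If $X_I\ge1$, choose $e$ uniformly among the winners counted by $X_I$, and set
\[
x=2^IF(\pi_e),\qquad y=2^IF(v_e).
\]
If $X_I=0$, set $x=y=1$. When $X_L\ge1$, the inequality of arithmetic and geometric means gives $\frac1L\sum_{i<L}X_{i+1}/X_i\ge m^{-1/L}$. Therefore
\[
\Pr[y\le1/2]\ge2^{-1/(1-\gamma)}-o(1)\ge1/2-\gamma-o(1).
\]

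Condition on $I$, on the identity of the chosen agent $e$, and on all other values. This determines $x$. As $y$ ranges over $(x,1]$, neither $M$ nor $X_I$ changes, so the probability of choosing $e$ stays the same. Hence $y$ is conditionally uniform on $[x,1]$, and the conditional probability of $y\le1/2$ is
\[
\frac{\max\{1/2-x,0\}}{1-x}\le\frac{1-x}{2}.
\]
The bound $(1-x)/2$ also holds when nobody is chosen. It follows that $\EE[x]\le2\gamma+o(1)$.

By (A1), $F$ is concave on $[0,1]$ and $F(0)=0$, so $\pi_e/v_e\le F(\pi_e)/F(v_e)$. Thus $1-\dm\le x/y$ in all cases. For $0<x<1$, the conditional expectation of $x/y$ is $x\log(1/x)/(1-x)\le\sqrt x$. The bound $\sqrt x$ also holds at $x=0$ and $x=1$. We conclude that
\[
1-\EE[\dm]\le\EE[\sqrt x]\le\sqrt{2\gamma+o(1)},
\]
and $\gamma$ is arbitrary.
\end{proof}

\subsection{Fixed distributions}\label{sec:fixed}

\begin{theorem}\label{thm:beta}
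Let $r\ge3$, $a>1$ and $F(v)=1-(1-v)^a$ on $[0,1]$. If $d\to\infty$ and $d=o((\log m)^a)$, then $\EE[\dm]\to1$. If $d\ge D(4\log m)^a$, then $\EE[\dm]\to0$.
\end{theorem}

\begin{proof}
Here $\varphi(c)=ac^{a-1}$, and (A1)--(A3) hold with $T=(D/d)^{1/a}$. In the first case (A4) also holds, so Theorem~\ref{thm:lower} applies.

In the second case $T\le1/(4\log m)$. By Lemma~\ref{lem:tails}(ii), the probability that some winner has cost above $1/2$ is at most $k\exp(1-2\log m)+o(1)=o(1)$. So $\dm\le2\um$ w.h.p. Since $a>1$, we have $d/\log m\to\infty$, and Corollary~\ref{cor:abs} gives $\EE[\um]\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r\ge3$. Then $\EE[\dm]\to0$ for every bounded $F$ if and only if $\liminf\log d/\log m>0$. Moreover, if this condition fails and $d/\log m\to\infty$, then some fixed $F$ with a log-concave density on $[0,1]$ has $\limsup\EE[\dm]=1$.
\end{theorem}

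\begin{proof}
By Theorem~\ref{thm:poly} and Proposition~\ref{prop:thin}, only the last statement needs proof. Pass to a subsequence with $d\ge\log m$ and $\log d=o(\log m)$. Put $T=(\log m\log d)^{-1/2}$. Then (A4) holds, $T\log d\to0$, and $dT\to\infty$.

Let $\mathcal C$ be the class of probability densities on $[0,1]$ whose logarithm is a minimum of finitely many nondecreasing affine functions. Fix $\varphi\in\mathcal C$, and let $\varphi_m\in\mathcal C$ be the density proportional to
\[
\min\Big\{\varphi(c),\ \frac{D}{dT}\exp\Big(\frac{c}{4T}\Big)\Big\}.
\]
For large $m$, the second term is the smaller one on $[0,T]$, where it tends to $0$ uniformly. It is the larger one for $c\ge8T\log d$, where it is at least $d$. So the minimum has integral $1-o(1)$, and $\|\varphi_m-\varphi\|_1\to0$. The densities $\varphi_m$ satisfy (A1) and (A3). They satisfy (A2) with $a=1$ once $1/(4T)$ exceeds every slope of $\log\varphi$. By Theorem~\ref{thm:lower}, $\EE[\dm]\to1$ under the cost densities $\varphi_m$.

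Start from the uniform density and apply this construction repeatedly. We obtain $\varphi^{(i)}\in\mathcal C$ and $m_1<m_2<\cdots$ such that $\EE[\dm]\ge1-2^{-i}$ at size $m_i$ under $\varphi^{(i)}$, and
\[
\|\varphi^{(i+1)}-\varphi^{(i)}\|_1\le2^{-i}m_i^{-r}.
\]
The sequence converges in $L^1$ to a density $\varphi^*$, which is log-concave as a limit of log-concave densities. We have $\|\varphi^*-\varphi^{(i)}\|_1\le2^{1-i}m_i^{-r}$, and the market of size $m_i$ has fewer than $m_i^r$ agents. So the laws of that market under the two densities are within $2^{1-i}$ in total variation. Under the fixed value density $\varphi^*(1-v)$, we therefore have $\EE[\dm]\ge1-3\cdot2^{-i}$ at size $m_i$.
\end{proof}

\section{Conclusion}

In random markets with bundles of a fixed size and bounded i.i.d.\ values, slightly more than $\log m$ bidders per item make every absolute saving vanish. For pairs, the same thickness removes relative savings. For larger bundles, a guarantee that covers all bounded distributions needs polynomially many bidders per item, and that many suffice. The gap is caused by winners of very small value, and it disappears when values are bounded away from zero.

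\begin{thebibliography}{99}
\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics} 194, 2021.
\bibitem{AM06} L.~Ausubel and P.~Milgrom. The lovely but lonely Vickrey auction. In \emph{Combinatorial Auctions}, MIT Press, 2006.
\bibitem{AB19} E.~Azevedo and E.~Budish. Strategy-proofness in the large. \emph{Review of Economic Studies} 86, 2019.
\bibitem{BDS22} J.~Brustle, P.~D\"utting and B.~Sivan. Price manipulability in first-price auctions. arXiv:2203.12042, 2022.
\bibitem{Cha19} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability} 47, 2019.
\bibitem{CFMS09} P.~Chebolu, A.~Frieze, P.~Melsted and G.~Sorkin. Average-case analyses of Vickrey costs. \emph{APPROX--RANDOM}, 2009.
\bibitem{EO07} B.~Edelman and M.~Ostrovsky. Strategic bidder behavior in sponsored search auctions. \emph{Decision Support Systems} 43, 2007.
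\bibitem{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics} 194, 2021.
\bibitem{FS07} A.~Frieze and G.~Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. \emph{SIAM Journal on Computing} 36, 2007.
\bibitem{Har60} T.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 1960.
\bibitem{HR14} A.~Hassidim and A.~Romm. An approximate ``law of one price'' in random assignment games. arXiv:1404.6103, 2014.
\bibitem{JS13} S.~Janson and G.~Sorkin. VCG auction mechanism cost expectations and variances. arXiv:1310.1777, 2013.
\bibitem{JKV08} A.~Johansson, J.~Kahn and V.~Vu. Factors in random graphs. \emph{Random Structures \& Algorithms} 33, 2008.
\bibitem{LSZ19} R.~Lavi, O.~Sattath and A.~Zohar. Redesigning Bitcoin's fee market. \emph{The Web Conference}, 2019.
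\bibitem{MMR05} O.~Martin, M.~M\'ezard and O.~Rivoire. Random multi-index matching problems. arXiv:cond-mat/0507180, 2005.
\bibitem{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 1973.
\bibitem{Yao20} A.~C.-C.~Yao. An incentive analysis of some Bitcoin fee designs. \emph{ICALP}, 2020.
\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:top}}

Put $q=D/N<1$. Generate the labels in two stages. First draw provisional labels $\xi'_e$ uniformly from $(q,1]$. Then form the set $G$ of top bundles by including each bundle independently with probability $q$. Bundles in $G$ receive fresh uniform labels in $[0,q]$, and the others keep their provisional labels. Compare partitions lexicographically, first by cost and then by sum of labels. Let $P'(Y)$ be the best partition of $Y$ under the provisional labels and their costs. It is independent of $G$.

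Suppose that $Y$ is the set covered by the bundles of $P(U)$ that are not top. These bundles form the best partition of $Y$ under the true labels. Returning to the provisional labels leaves this partition unchanged and improves no other, so it equals $P'(Y)$. It is also the only partition of $Y$ contained in $P'(Y)\cup G$. Any other would replace some bundles that are not top by equally many top bundles, lowering the sum of labels without raising the cost.

Now fix a set $Y$ of size $rb>m/4$ and a partition $Q$ of $Y$. Let $\Phi\ge(b!)^{r-1}$ be the number of partitions of $Y$. As $Q$ varies, the events ``$Q$ is the only partition of $Y$ contained in $G$'' are disjoint and equally likely. Conditioning on $Q\subseteq G$ therefore gives
\[
\Pr[Q\text{ is the only partition of $Y$ contained in }Q\cup G]\le\frac1{\Phi q^b}.
\]
Since $b!\ge(b/3)^b\ge(m/(12r))^b$ and $q\ge D/m^{r-1}$, we have $\Phi q^b\ge4^{4rb}\ge4^m$. Apply this bound to $Q=P'(Y)$ and sum over the at most $2^m$ sets $Y$. \qed

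\subsection{Proof of Lemma~\ref{lem:cover}}

Fix $V'\subseteq V$ with $|V\sm V'|\le r$, and distinct items $y_1,\dots,y_t\in V'$ with $1\le t\le r$. A \emph{completion} is a tuple $(R_1,\dots,R_t)$ of disjoint $(r-1)$-subsets of $V'\sm\{y_1,\dots,y_t\}$. It is \emph{high} if every $y_iR_i$ is high. For large $m$ there are at least $N^t/2$ completions.

Let $g$ be a real function on completions that is determined by the bundles disjoint from $\{y_1,\dots,y_t\}$. Condition on the labels of those bundles. Let $\mathcal A$ be the first $\beta$ fraction of the completions, rounded up, in increasing order of $g$ with a fixed rule for ties. We claim that $\mathcal A$ contains a high completion with probability at least $1-r\exp(-2^{-r-1}\beta\lambda)$.

Choose $R_1,\dots,R_t$ in turn. Suppose that the choices before step $i$ have at least $\beta2^{-i}N^{t-i+1}$ extensions in $\mathcal A$, as is true for $i=1$. There are at most $N$ choices of $R_i$, each with at most $N^{t-i}$ extensions. So at least $\beta2^{-i-1}N$ choices have at least $\beta2^{-i-1}N^{t-i}$ extensions each. The corresponding bundles $y_iR_i$ have not been examined before. One of them is high except with probability at most $\exp(-2^{-i-1}\beta\lambda)$, and we choose it. This proves the claim.

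When $\mathcal A$ contains a high completion, the following holds for all $x$ at once: if at least a $\beta$ fraction of the completions have $g\le x$, then some high completion has $g\le x$. Let $\mathcal E(\beta)$ be the event that $\mathcal A$ contains a high completion in each of the following $O(m^{2r})$ cases. Here $H=\bigcup_iy_iR_i$.
\begin{enumerate}
\item[(a)] $V'=V$, $t=1$, any $y_1$, and $g=C(V\sm H)$.
\item[(b)] Any bundle $e$, $V'=V\sm e$, $t=r-1$, any $y_1,\dots,y_t$, and $g=C_{-e}(V\sm H)$.
\item[(c)] Any bundle $e=\{y_1,\dots,y_r\}$, $V'=V$, $t=r$, and $g=C(V\sm H)$.
\end{enumerate}
In (a) and (b), uniform items $y_i$ and a uniform completion give a uniform set $S=H$. So under the hypothesis of the lemma, some choice of the $y_i$ has $g\le x$ for at least a $\beta$ fraction of its completions. In (c), a uniform completion gives a uniform set $S=H\sm e$, so the same holds for the items of $e$.

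In each case some high completion has $g\le x$. Adding its $t$ bundles to an optimal partition of $V\sm H$ gives a partition of $V$ of cost at most $x+t\eps$. In (b) and (c) none of the added bundles is $e$, so this bounds $C_{-e}(V)$. \qed

\end{document}
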